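# Worst-Case Optimality of the Picard Rate among Randomized Newton and Quadrature Methods for High-Dimensional Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton and quadrature methods for the absolute value equation (AVE) $Ax-|x|=b$ solve linear systems with matrices $A-D$, where $D$ is symmetric and $\|D\|\le 1$. We determine the best worst-case rate, in high dimension and for $\|A^{-1}\|\le\rho<1$, of any method that sees $A$ only through such solves. The method may be randomized, the solves are exact, and all other computation is free. Fix an integer $L\ge1$ and put $\gamma=1/(3000L)$. For large even $n$ with $1-\rho\ge n^{-\gamma}$ and $\rho^{k+1}\ge n^{-\gamma}$, we construct a random symmetric AVE on which $k$ solves leave a relative error of at least $(1-n^{-\gamma})\rho^{k+\lfloor k/L\rfloor}$ with high probability. The Picard iteration attains $\rho^k$. For $\rho=1-n^{-\gamma}$, polynomially many exact solves are therefore needed for constant accuracy. A corresponding bound follows for convex quadratic programs with nonnegativity constraints.

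**Keywords:** absolute value equation; Gauss quadrature method; randomized algorithm; oracle complexity; Kac–Rice formula

**MSC:** 65H10; 65Y20; 90C33

## 1. Introduction

We study the AVE

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad \|A^{-1}\|\le\rho<1. \tag{1}$$

It has a unique solution $x^*$; see the survey [1]. The Picard iteration $x^{k+1}=A^{-1}(|x^k|+b)$ [2], started at zero, gives $\|x^k-x^*\|\le\rho^k\|x^*\|$. Mangasarian [3] introduced the generalized Newton method. Khan et al. [4] averaged the generalized Jacobian by Simpson's rule. Shi et al. [5] used the two-point Gauss rule and proposed the three-point rule for further study. The question behind these works is how much a better choice of linear systems can gain over the Picard iteration.

Known lower bounds concern other models. Nemirovsky and Yudin [6] introduced chain constructions for first-order methods, and Woodworth and Srebro [7] developed randomized versions. Park and Ryu [8] determined the deterministic complexity of general contractions. Jang and Ryu [9] showed that derivatives do not help deterministic methods on smooth contractions. Simchowitz et al. [10], Braverman et al. [11] and Dereziński et al. [12] treated randomized methods that use matrix–vector products. Allamigeon et al. [13] treated path-following for self-concordant barriers. None of these results covers a method that chooses its own linear systems and receives their exact solutions.

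Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projector onto $\mathcal X$ is $P_{\mathcal X}$. The letters $C,c$ denote positive absolute constants.

This paper shows that, in high dimension, the worst-case gain is nil, even for randomized methods and symmetric $A$. For fixed $k$ and $\rho$, the optimal relative error after $k$ solves tends to $\rho^k$ as $n\to\infty$ through even values. A dimension polynomial in $1/(1-\rho)$ and $\rho^{-k-1}$ suffices if the exponent $k$ is replaced by $k+\lfloor k/L\rfloor$ (Theorem 1).

The proof hides a chain of sparse vectors in a random reflection. We use the chain idea of [6,7] and a change of measure in the spirit of [10]. A Kac–Rice computation [14] then shows that an exact solve is little more informative than one matrix–vector product. The rescaling used there resembles the Onsager correction in [15].

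## 2. Newton-Type Methods

A quadrature rule with nonnegative weights of sum one turns the matrices $A-\operatorname{diag}(\operatorname{sign}x)$ into a matrix $A-D$ with $\|D\|\le1$. We therefore consider the following class.

**Algorithm 1: Newton-type method with $k$ solves**

1. Receive $n$, $\rho$ and $b$.
2. For $i=1,\dots,k$, choose a symmetric $D_i$ with $\|D_i\|\le1$ and a vector $f_i$, and receive $(A-D_i)^{-1}f_i$.
3. Return a vector $\hat x$.

All choices are measurable functions of the input, the earlier answers and an independent random seed. We fix the seed, since our probability bounds can be averaged over it.

Fix an integer $L\ge1$ and put

$$\gamma=\frac1{3000L},\quad \Gamma=n^{1/(100L)},\quad K=\lfloor\Gamma^{1/12}\rfloor,\quad \eta=\frac{\Gamma}{\sqrt n},\quad \phi=n^{-2}.$$

Assume that $n$ is even and large in terms of $L$, and that $1-\rho\ge n^{-\gamma}$. Then $n^\gamma\sim K^{2/5}$ and $\kappa:=(1+\rho)/(1-\rho)\le\sqrt K$.

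**Reflections.** A *reflection* will mean a symmetric orthogonal matrix $R$ of trace zero. Its $+1$ eigenspace is denoted by $W$. Let $R$ be uniform (rotation invariant) in dimension $d\ge n/2$, and let $h$ be a unit vector. Then $\|P_Wh\|^2$ has the law $\mathrm{Beta}(d/4,d/4)$. Relative to the uniform probability on the sphere, $Rh$ therefore has density $\varrho=a_d(1-\xi^2)^{-(d-2)/4}$ at $g$, where $\xi=\langle g,h\rangle$ and $a_d\to2^{-1/2}$. Hence

$$\varrho\ge\tfrac12,\qquad\text{and}\qquad \varrho\le e^{d\xi^2}\ \text{ if }|\xi|\le\tfrac12. \tag{2}$$

Given $Rh=g\ne\pm h$, the matrix $R$ is a uniform reflection on $\{g,h\}^\perp$.

We take $A=R/\rho$. Since $A^T=A=\rho^{-2}A^{-1}$, transposed solves and products with $A$ are included in Algorithm 1. The solution of $(A-D)y=f$ is $y=p-q$, where

$$\Lambda p+q=r,\qquad p\in W,\quad q\in W^\perp, \tag{3}$$

with $\Lambda=(I+\rho D)^{-1}(I-\rho D)$ and $r=\rho(I+\rho D)^{-1}f$. The spectrum of $\Lambda$ lies in $[1/\kappa,\kappa]$. We let the method see both $p$ and $q$.

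**Reduction of a solve.** Suppose that $R$ is known on an invariant subspace $\mathcal X$ and has trace zero there. Put $W_0=\mathcal X\cap W$ and $W_1=\mathcal X\cap W^\perp$. Compress $\Lambda$ to $W_1^\perp$ and eliminate the $W_0$ block. This gives a Schur complement $\Lambda'$ on $\mathcal X^\perp$, with spectrum in $[1/\kappa,\kappa]$, and a known vector $r'\in\mathcal X^\perp$. For all $p',q'\in\mathcal X^\perp$,

$$\Lambda'p'+q'=r'\iff \Lambda(p'+p_0)+q'+q_0=r\ \text{ for some }p_0\in W_0,\ q_0\in W_1. \tag{4}$$

Thus the projections $p',q'$ of $p,q$ onto $\mathcal X^\perp$ solve a system of the form (3), and they determine $p,q$.

For $\theta>0$, put $t=\max\{\theta,1/\theta\}$ and

$$X=\Lambda'/\theta,\qquad M_\theta=(I-X)(I+X)^{-1},\qquad w_\theta=2(I+X)^{-1}r'.$$

Then

$$\theta p'+q'=w_\theta+M_\theta(\theta p'-q'),\qquad 1-\|M_\theta\|\ge\frac1{\kappa t}. \tag{5}$$

If $r'\neq0$ and $R$ is uniform on $\mathcal X^\perp$, then $p'$ and $q'$ are almost surely nonzero. Let $\theta$ be the largest point of the grid $\{e^{j/n}:j\in\mathbb Z\}$ not exceeding $\|q'\|/\|p'\|$. Let $g$ and $h$ be the normalizations of $\theta p'-q'$ and $\theta p'+q'$. Then $Rh=g$ and $|\langle g,h\rangle|\le1/n$. Moreover,

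$$h=\psi_\theta(g):=\tau(g)w_\theta+M_\theta g,$$

where $\tau(g)$ is the unique positive number making the right side a unit vector. If $r'=0$, put $\theta=1$ and $g=h=0$.

Starting from a subspace $\mathcal X_0$, we reduce each solve in turn and add $g,h$ to the known subspace. The sequence $\omega=(\theta_i,g_i)_{i\le m}$ is the *record* of $m$ solves. Together with the restriction of $R$ to $\mathcal X_0$, it determines all $m$ answers.

We compare records with a sub-probability measure $\nu$, defined step by step. Whenever $r'\ne0$:

- draw $\theta$ from the grid with probability $\mu(\theta)$ proportional to $\min\{1,(8\kappa/t)^{n/8}\}$;
- draw $g$ uniformly from the unit sphere of $\mathcal X^\perp$;
- discard the outcome unless $|\langle g,\psi_\theta(g)\rangle|\le1/n$.

The normalizing constant of $\mu$ lies in $[1,n^2]$.

**Algorithm 2: The random equation**

1. Draw independent vectors $u_0,\dots,u_K$ with independent entries. Each entry is $\pm\sqrt{\Gamma/n}$ with probability $1/(2\Gamma)$ each, and is zero otherwise. Put $v_j=(|u_j|-\mathbb E|u_j|)/\sqrt{1-1/\Gamma}$ and $\mathcal L_0=\{0\}$.
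2. For $j=1,\dots,K$, do the following.
   - Let $s_j$ be the normalized projection of $v_{j-1}$ onto $\mathcal L_{j-1}^\perp$.
   - Let $\bar u_j$ be the normalized projection of $u_j$ onto $(\mathcal L_{j-1}+\mathbb Rs_j)^\perp$.
   - Let $C_j$ be the cap of unit vectors in $\mathcal L_{j-1}^\perp$ within angle $\arcsin\phi$ of $\bar u_j$.
   - Draw $o_j$ as the image of $s_j$ under a uniform reflection of $\mathcal L_{j-1}^\perp$, conditioned on $o_j\in C_j$.
   - Put $\mathcal L_j=\mathcal L_{j-1}+\operatorname{span}\{s_j,o_j\}$.
3. Let $R$ exchange $s_j$ and $o_j$ for every $j$, and be a uniform reflection on $\mathcal L_K^\perp$. Return $A=R/\rho$ and $b=v_0$.

If a projection vanishes, a unit vector of the required subspace is chosen by a fixed rule. The vectors $s_j,o_j$ are orthonormal, except that $|\langle s_j,o_j\rangle|\le\phi$.

## 3. Analysis of Convergence

We first collect the concentration estimates that we use. Corresponding entries of $u_j$ and $v_j$ are uncorrelated and centered, have variance $1/n$, and are bounded by $\sqrt{\Gamma/n}$. For $x\in\{u_j,v_j\}$, the inequalities of Hoeffding and Hanson–Wright [16] give

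$$\mathbb P\big(|\langle y,x\rangle|>\xi\|y\|/\sqrt n\big)\le2e^{-\xi^2/(2\Gamma)}, \tag{6}$$

$$\mathbb P\big(|x^TYx-\operatorname{tr}Y/n|>\xi/n\big)\le2\exp\Big(-c\min\Big\{\frac{\xi^2}{\Gamma^2\|Y\|_F^2},\frac{\xi}{\Gamma\|Y\|}\Big\}\Big). \tag{7}$$

For $x=u_j$, the vector $y$ in (6) may depend on $|u_j|$, because the signs are independent of $|u_j|$. For $g$ uniform on the unit sphere of $\mathbb R^d$,

$$\mathbb Ee^{\langle y,g\rangle}\le e^{\|y\|^2/(2d)},\qquad \mathbb P(|\langle y,g\rangle|>\xi\|y\|)\le2e^{-d\xi^2/2}. \tag{8}$$

Let $\mathcal G$ be the event that $\|s_j-v_{j-1}\|\le\eta$ and $\|o_j-u_j\|\le\eta$ for all $j$. Normalizing the projection of $x$ onto $\mathcal S^\perp$ moves $x$ by at most $2\|P_{\mathcal S}x\|+|\|x\|^2-1|$. Since $u_j$ is independent of $\mathcal L_{j-1}+\mathbb Rs_j$, the projections of $u_j$ and $v_j$ onto this space have mean square at most $2K/n$. The variables $\|u_j\|^2-1$, $\|v_j\|^2-1$ and $\langle u_j,v_j\rangle$ have mean square at most $\Gamma/n$. Hence $\mathbb E\|o_j-u_j\|^2\le C\Gamma/n$, and then $\mathbb E\|s_{j+1}-v_j\|\le C\sqrt{\Gamma/n}$. By Markov's inequality, $\mathbb P(\mathcal G)\ge1-1/K$.

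In Lemmas 1 and 2, $R$ is prescribed, with trace zero, on an invariant subspace $\mathcal X_0$ of dimension at most $2K$, and is uniform on its complement. Also $m\le K$. We write $\mathbb E_\omega$ for the uniform average over those $R$ that satisfy, in addition, $Rh_i=g_i$ for $i\le m$. With $d=\dim\mathcal X^\perp$ and $X=\Lambda'/\theta$ taken at step $i$, put

$$\Delta_i=2^d\det X_W/\det(I+X),$$

where $X_W$ is the compression of $X$ to $W\cap\mathcal X^\perp$. Put $\Delta_i=0$ if $r'=0$.

**Lemma 1.** *For every measurable $\Phi\ge0$,*

$$\mathbb E\,\Phi(R,\omega)\le\int\mathbb E_\omega\Big[\Phi(R,\omega)\prod_{i\le m}n^3(1+\Delta_i)\Big]\,d\nu(\omega).$$

**Proof.** Consider one solve with $r'\ne0$. Fix $\theta$ and work in $\mathcal X^\perp$. By (5), the normalization $g(R)$ of $\theta p'-q'$ equals $g$ exactly when $R\psi_\theta(g)=g$. Differentiating this equation gives

$$\mathcal J\dot g=\dot Rh,\qquad\text{where }\ h=\psi_\theta(g),\quad \mathcal J=I-R\,d\psi_\theta\ \text{ on }g^\perp.$$

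The maps $R\mapsto g(R)$ and $R\mapsto Rh$ thus have the same fiber over $g$, and their normal Jacobians differ by the factor $|\det\mathcal J|$. By the coarea formula, the law of $(g(R),R)$ is obtained by drawing $g$ uniformly, drawing $R$ uniformly subject to $Rh=g$, and weighting by $\varrho\,|\det\mathcal J|$.

Since $(I-RM_\theta)g=\tau Rw_\theta$, every $y\perp g$ satisfies

$$\mathcal Jy=(I-RM_\theta)\big(y-g\,d\tau(y)/\tau\big).$$

Taking determinants gives $\det(I-RM_\theta)=\langle g,(I-RM_\theta)g\rangle\det\mathcal J$. Also

$$I-M_\theta R=2(I+X)^{-1}(XP_W+P_{W^\perp}),$$

so $\det(I-RM_\theta)=\Delta_i$. By (5), $0<\det\mathcal J\le\kappa t\Delta_i$.

The value $\theta$ is selected only if $|\langle g,h\rangle|\le1/n$, and then $\varrho\le2$. We also have

$$\Delta_i\le(4\kappa/t)^{d/2}.$$

For $\theta\ge1$ this follows from $\det(I+X)\ge1$. For $\theta<1$ it follows from $\det X_W/\det X=\det\big((X^{-1})_{W^\perp}\big)$. Treating $t\le8\kappa$ and $t>8\kappa$ separately, we obtain

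$$\varrho\det\mathcal J\le\mu(\theta)\,n^3(1+\Delta_i).$$

Summing over $\theta$ proves the claim for one solve. On each fiber $R$ is again uniform, so the general case follows by induction, with the earlier factors absorbed into $\Phi$. ∎

**Lemma 2.** *Fix $\omega$. Prescribe $R$ further, with trace zero, on an invariant subspace $\mathcal Y$ of dimension at most $4K$ containing $\mathcal X_0$ and all $g_i,h_i$. If $R$ is uniform on $\mathcal Y^\perp$, then $\mathbb E\prod_{i\le m}n^3(1+\Delta_i)\le e^{CK^4}$.*

**Proof.** Fix $i$ and work in the space $\mathcal X^\perp$ of that step. Let $W_0,W_1$ be the prescribed parts of $W,W^\perp$ in this space. Let $X'$ be the reduction of $X$ to $\mathcal Y^\perp$, as in (4), and put $d'=\dim\mathcal Y^\perp$. Then $\det X_W=\det X_{W_0}\det X'_W$.

By rotation invariance, $\mathbb E\det X'_W$ is the average of the principal minors of $X'$ of order $d'/2$. The sum of all principal minors is $\det(I+X')$. Thus

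$$\mathbb E\det X'_W\le(d'+1)2^{-d'}\det(I+X').$$

Moreover,

$$\det(I+X)\ge\det\big((I+X)_{W_1^\perp}\big)\ge\det X_{W_0}\det(I+X').$$

Hence $\mathbb E\Delta_i\le2^{4K}(n+1)$.

Generate $W\cap\mathcal Y^\perp$ by a uniform rotation in $SO(d')$. Up to an additive constant, $\log\Delta_i$ equals $\log\det\Lambda'_W$, which is $C\kappa^2\sqrt n$-Lipschitz in that rotation for the Frobenius metric. An $\ell$-Lipschitz function $F$ on $SO(d')$ satisfies $\mathbb Ee^{m(F-\mathbb EF)}\le e^{Cm^2\ell^2/d'}$ [17, Chapter 5]. With Jensen's inequality, this gives

$$\mathbb E\Delta_i^m\le(\mathbb E\Delta_i)^me^{Cm^2\kappa^4}\le e^{CK^4}.$$

Hölder's inequality completes the proof. ∎

We now return to Algorithm 2. At *level* $l$, we condition on $\mathcal F_l=\sigma(u_0,\dots,u_l,o_1,\dots,o_l)$ and form the record starting from $\mathcal X_0=\mathcal L_l$. The remaining vectors $\Theta=(u_{l+1},\dots,u_K)$ keep their product law $\pi$. Let $\mathcal X(l,m)$ be spanned by $\mathcal L_l$ and the vectors $p,q$ of the first $m$ solves. Define

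$$\alpha(l,m)^2=\sum_{j>l}\|P_{\mathcal X(l,m)}s_j\|^2.$$

This measures how much of the hidden chain has been seen. Since $\mathcal X(l,m)$ is invariant, $s_j$ may be replaced by $o_j$ here.

Write $\alpha=\alpha(l,m)$. Then $\|P_{\mathcal X(l,m)}P_{\mathcal L_K\cap\mathcal L_l^\perp}\|\le2\alpha$. A unit vector of $\mathcal X(l',m)$, $l'\ge l$, is a sum $x_1+x_2$ with $x_1\in\mathcal X(l,m)$ and $x_2\in\mathcal L_{l'}\cap\mathcal L_l^\perp$. If $\alpha<1/2$, then $\|x_1\|^2\le1/(1-4\alpha^2)$. Therefore

$$\|P_{\mathcal X(l',m)}s_j\|^2\le\frac{\|P_{\mathcal X(l,m)}s_j\|^2}{1-4\alpha^2}\qquad(l\le l'<j). \tag{9}$$

**Lemma 3.** *Let $l,m\le K$ and $\varepsilon\le n^{-1/4}$. For every measurable set $\mathcal E$ of pairs $(\Theta,\omega)$,*

$$\mathbb P\big((\Theta,\omega)\in\mathcal E,\ \alpha(l,m)\le\varepsilon\mid\mathcal F_l\big)\le e^{\Gamma+n\varepsilon^2/2}\,(\pi\otimes\nu)(\mathcal E).$$

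**Proof.** Given $\mathcal F_l$ and $\Theta$, the law of $R$ has density

$$f=\prod_{j>l}\frac{\mathbf 1\{Rs_j\in C_j\}}{\sigma_j}$$

relative to the uniform law on $\mathcal L_l^\perp$. Here $\sigma_j$ is the probability of the conditioning event in Algorithm 2. Apply Lemma 1. The function $f\mathbf 1\{\alpha\le\varepsilon\}$ depends only on the restriction of $R$ to $\mathcal X(K,m)$, so Lemma 2 bounds the determinant factors by $e^{CK^4}$. It remains to estimate $\mathbb E_\omega[f\mathbf 1\{\alpha\le\varepsilon\}]$.

Reveal $Rs_{l+1},\dots,Rs_K$ in order. Let $r_j$ be the distance from $s_j$ to $\mathcal X(j-1,m)$, which is known before $Rs_j$ is revealed. Put $d_j=n-2(j-1)$. The vector $Rs_j$ lies on a known sphere of radius $r_j$ and dimension at least $d_j-2m-1$.

Suppose that $1-r_j^2\le2n^{-1/2}$. If $Rs_j\in C_j$, then the parameter $\xi$ in (2) satisfies

$$|\xi|\le(\phi+1-r_j^2)/r_j^2\le5n^{-1/2},$$

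so $\varrho\le C$. The cap $C_j$ lies in a ball of radius $\phi$. Its conditional probability is therefore at most $C(\phi/r_j)^{d_j-2m-1}$. On the other hand, (2) gives $\sigma_j\ge\phi^{d_j-1}/(4n)$. The ratio of these quantities is at most $Cn\phi^{-2m}r_j^{-n}$. Consequently,

$$\mathbb E_\omega\Big[f\prod_{j>l}r_j^n\,\mathbf 1\{1-r_j^2\le2n^{-1/2}\}\Big]\le(Cn\phi^{-2m})^K.$$

If $f\ne0$ and $\alpha\le\varepsilon$, then (9) gives $\sum_j(1-r_j^2)\le\varepsilon^2/(1-4\varepsilon^2)$. All the indicators then equal one, and $\prod_jr_j^{-n}\le Ce^{n\varepsilon^2/2}$. The remaining factors have product at most $e^{CK^4}\le e^\Gamma$. ∎

From now on, let

$$\varepsilon=\lambda/\sqrt n,\qquad \Gamma^2\le\lambda\le n^{1/10}.$$

Call an event *rare at level $l$* if, for every value of $\mathcal F_l$, it is contained in a set of pairs $(\Theta,\omega)$ of $\pi\otimes\nu$ measure at most $e^{-3\lambda^2}$. By Lemma 3, such an event occurs together with $\alpha(l,m)\le2\varepsilon$ with probability at most $e^{-\Gamma}$.

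The next lemma says that linear operations on $u_j$ do not reveal $|u_j|$.

**Lemma 4.** *Let $(u,v)=(u_j,v_j)$. Fix a matrix $T$, a subspace $\mathcal S$ and an integer $N\ge1$ with $\dim\mathcal S\le N\le\sqrt n$. With probability at least $1-Ce^{-cN/\Gamma^2}$, the following holds for every $u'$ with $\|u'-u\|\le4\phi$: the projection of $v$ onto $\mathcal S+\operatorname{span}\{u',Tu'\}$ has norm at most $C\sqrt{N/n}$.*

**Proof.** Put $P=P_{\mathcal S^\perp}$. Choose $a\in\mathbb R$ and an orthogonal projector $F$ of rank $N$ minimizing $\|(I-F)P(T-aI)\|_F$. Put $B=P(T-aI)$ and $B_1=(I-F)B$. Minimality in $a$ gives $\operatorname{tr}(PB_1)=0$. Minimality in $F$ shows that $F$ projects onto $N$ leading left singular vectors of $B$.

Scale $B$ so that its $N$-th singular value is one. If that value is zero, then $B_1=0$ and the estimates involving $B_1$ and $\bar B$ below are not needed. Let $\bar B$ be obtained from $B$ by capping the singular values at one, and put $S=\|\bar B\|_F^2\ge N$. Then $\|B_1\|\le1$ and $\|B_1\|_F^2\le S$.

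By (7), with the stated probability, each $x\in\{u,v\}$ satisfies $3/4\le\|x\|\le2$ and $\|Fx\|^2,\|P_{\mathcal S}x\|^2\le2N/n$. Moreover,

$$\|\bar Bu\|^2\ge\frac S{2n},\qquad \|B_1^Tv\|^2\le\frac{2S}n,\qquad |\langle Pu,B_1u\rangle|\le\frac{\sqrt{NS}}n.$$

By (6), applied conditionally on $|u|$, we may also assume that

$$|\langle v,B_1u\rangle|\le\sqrt{NS}/n,\qquad |\langle v,Pu\rangle|\le\sqrt{N/n}.$$

It follows that $\|Bu'\|\ge\|\bar Bu'\|\ge\frac12\sqrt{S/n}$. For $x\in\{v,Pu'\}$,

$$|\langle x,Bu'\rangle|\le\|Fx\|\,\|Bu'\|+|\langle x,B_1u'\rangle|\le C\sqrt{N/n}\,\|Bu'\|.$$

The space in question is the orthogonal sum of $\mathcal S$ and $\operatorname{span}\{Pu',Bu'\}$. We have $\|Pu'\|\ge1/2$, and the two spanning vectors are nearly orthogonal. The projection of $v$ onto each of the three pieces has norm at most $C\sqrt{N/n}$, which proves the lemma. ∎

**Lemma 5.** *Let $l+2\le K$ and $m<K$. Outside an event of probability $Ce^{-\Gamma}$, if $\mathcal G$ holds and $\alpha(l,m)\le\varepsilon$, then $\alpha(l+1,m+1)\le\Gamma^3\varepsilon$.*

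**Proof.** By (9), $\alpha(l+1,m)\le2\varepsilon$. Reduce solve $m+1$ with respect to $\mathcal X=\mathcal X(l+1,m)$, obtaining $p',q',w_\theta,M_\theta$. We may assume $r'\ne0$. Let $\Pi$ be the projector onto $\mathcal X(K,m)\cap\mathcal X^\perp$. It commutes with $R$ and has rank at most $2K$. Call a grid point *moderate* if $t\le16\kappa$. There are at most $n^2$ such points. We first exclude three rare events.

(a) For all moderate $\theta$, all $j\ge l+2$ and $x\in\{u_j,v_j\}$, we may assume $|\langle x,w_\theta\rangle|\le\Gamma\varepsilon\|w_\theta\|$. Indeed, $w_\theta$ is determined by $\mathcal F_{l+1}$ and the record of $m$ solves at level $l+1$. By (6), failure is rare at that level.

(b) For all moderate $\theta$, we may assume $|\langle v_{l+1},w_\theta\rangle|\le\Gamma^2\varepsilon\|w_\theta\|$. To see this, put $T=(I+\Lambda/\theta)^{-1}$, where $(\Lambda,r)$ is the unreduced solve. Apply (4) to the pair $(w_\theta/(2\theta),\,w_\theta/2)$. It gives

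$$w_\theta\in\mathbb R\,Tr+T\mathcal X+\mathcal X.$$

On $\mathcal G$, we have $\mathcal X=\mathcal X'+\mathbb Ru'$, where $\mathcal X'=\mathcal X(l,m)+\mathbb Rs_{l+1}$ and $\|u'-u_{l+1}\|\le4\phi$. The matrix $T$ and the space $\mathcal S=\mathbb R\,Tr+T\mathcal X'+\mathcal X'$ are determined by $\mathcal F_l$ and the record at level $l$. Lemma 4 with $N=\lceil\Gamma^3\lambda^2\rceil$ shows that failure is rare at level $l$.

(c) Let $(\theta,g)$ be entry $m+1$ of the record at level $K$. We may assume that $\theta$ is moderate and $\|\Pi M_\theta g\|\le3\sqrt{2K}\,\varepsilon$. Under $\nu$, the first condition fails with probability at most $C2^{-n/8}$. The matrix $\Pi M_\theta$ is fixed before $g$ is drawn, so (8) applies to the second. Failure is thus rare at level $K$, where $\alpha=0$.

Use the value $\theta$ from (c). Let $\tilde g,\tilde h$ be the normalizations of $\theta p'-q'$ and $\theta p'+q'$. By (5), $\tilde h=w+M_\theta\tilde g$, where $w$ is a multiple of $w_\theta$ and $\|w\|\le2$. Put $a=\|\Pi\tilde g\|=\|\Pi\tilde h\|$. The vector $\tilde g-\Pi\tilde g$ is a multiple of $g$ of norm at most one. Hence

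$$a\le\|\Pi w\|+\|M_\theta\|\,a+3\sqrt{2K}\,\varepsilon.$$

Every unit vector in the range of $\Pi$ equals $P_{\mathcal X^\perp}y$ for some $y\in\mathcal L_K\cap\mathcal L_{l+1}^\perp$ with $\|y\|\le2$. Since $w\perp\mathcal X$, parts (a), (b) and the event $\mathcal G$ give $\|\Pi w\|\le C\sqrt K\,\Gamma^2\varepsilon$. Also $1-\|M_\theta\|\ge1/(16K)$. Therefore

$$a\le CK^{3/2}\Gamma^2\varepsilon.$$

Since $|\langle\tilde g,\tilde h\rangle|\le a^2+1/n$, the vectors $\tilde g,\tilde h$ form a nearly orthonormal basis of the plane added to $\mathcal X$. The projection of each onto $\mathcal L_K\cap\mathcal L_{l+1}^\perp$ has norm at most $a$. Hence $\alpha(l+1,m+1)\le2\varepsilon+2a\le\Gamma^3\varepsilon$. ∎

Lemma 5 alone would require a dimension exponential in $k$. The next lemma shows that giving up one more link of the chain replaces $\lambda$ by $\Gamma^2\sqrt\lambda$.

**Lemma 6.** *Let $l<K$ and $m\le K$. Outside an event of probability $Ce^{-\Gamma}$, if $\mathcal G$ holds and $\alpha(l,m)\le\varepsilon$, then $\alpha(l+1,m)\le\Gamma^2\sqrt{\lambda/n}$.*

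**Proof.** Work at level $l$. By (8), failure of

$$\|g_i\|_\infty\le3\varepsilon\qquad(i\le m) \tag{10}$$

is rare, so we assume (10). Let $\mathcal U$ consist of the vectors $u_j$ with $l<j\le K$ and $v_j$ with $l<j<K$. Let $G$ be the matrix with entries $\langle g_i,x\rangle$, where $i\le m$ and $x\in\mathcal U\cup\{s_{l+1}\}$. We have $\langle h_i,s_j\rangle=\langle g_i,o_j\rangle$ and $|\langle g_i,h_i\rangle|\le1/n$. On $\mathcal G$, it follows that

$$\|G\|_F\le2\varepsilon,\qquad \alpha(l,m)\le(1+1/n)\big(\|G\|_F+\sqrt{2K}\,\eta\big).$$

Take an $\eta$-net of the Frobenius ball of radius $2\varepsilon$, with at most $e^\Gamma$ points. If $\beta$ is a net point with $\|G-\beta\|_F\le\eta$, then

$$\alpha(l,m)\le\|\beta\|_F+3\sqrt K\,\eta. \tag{11}$$

Put $\vartheta=\Gamma^{3/2}\sqrt{\lambda/n}$. Let $\mathcal E_\beta$ be the set on which (10) holds, $\|G-\beta\|_F\le\eta$, and $|\langle h_i,x\rangle|>\vartheta$ for some $i$ and some $x\in\mathcal U$. We estimate its $\pi\otimes\nu$ measure by exponential tilting.

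Fix $\omega$ satisfying (10). Put $f_x=n\sum_i\beta_{ix}g_i$, and tilt $\pi$ by $\exp\sum_{x\in\mathcal U}\langle f_x,x\rangle$. The exponent is a sum of independent centered variables $Z$, one for each coordinate of each $u_j$. By (10),

$$|Z|\le\chi:=12\lambda^2\sqrt{K\Gamma/n}\le12n^{-0.29}.$$

Let $\beta'$ be the part of $\beta$ indexed by $\mathcal U$. Then $\sum\mathbb EZ^2\le n\|\beta'\|_F^2$. Since $\mathbb Ee^Z\le\exp\big((1+\chi)\mathbb EZ^2/2\big)$, the normalizing constant of the tilt is at most $\exp(n\|\beta'\|_F^2/2+1)$.

The tilted law is still a product over coordinates. Expanding $e^Z$ shows that, under it, each coordinate of $x\in\mathcal U$ has mean equal to the corresponding coordinate of $f_x/n$, up to $C\chi^2/\sqrt n$. The vector $h_i$ is orthogonal to $g_{i'}$ for $i'\ne i$, and $|\langle h_i,g_i\rangle|\le1/n$. Thus the tilted mean of $\langle h_i,x\rangle$ has modulus at most

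$$2\varepsilon/n+C\chi^2\le n^{-1/2}.$$

By Hoeffding's inequality, the tilted probability that some $|\langle h_i,x\rangle|$ exceeds $\vartheta$ is at most $4K^2e^{-\Gamma^2\lambda/4}$.

The vector $s_{l+1}$ is fixed at level $l$. Applying (8) step by step gives

$$\int e^{\langle f_{s_{l+1}},\,s_{l+1}\rangle}\,d\nu\le\exp\Big(\tfrac n2\big(\|\beta\|_F^2-\|\beta'\|_F^2\big)+1\Big).$$

On $\mathcal E_\beta$, we have $n\langle\beta,G\rangle\ge n\|\beta\|_F^2-2\Gamma\lambda$. Combining these estimates yields

$$(\pi\otimes\nu)(\mathcal E_\beta)\le CK^2\exp\Big(-\tfrac n2\|\beta\|_F^2+2\Gamma\lambda-\tfrac14\Gamma^2\lambda\Big).$$

Apply Lemma 3 with the bound (11). Its factor is at most $\exp\big(\Gamma+\frac n2\|\beta\|_F^2+7\sqrt K\,\Gamma\lambda\big)$, so the terms in $\|\beta\|_F^2$ cancel. The sum over the net is at most $e^{-\Gamma}$.

We may therefore assume that $|\langle h_i,x\rangle|\le\vartheta$ for all $i$ and all $x\in\mathcal U$. Since $\langle g_i,s_j\rangle=\langle h_i,o_j\rangle$, this gives $\|P_{\mathcal X(l,m)}s_j\|^2\le16K\vartheta^2$ for $j\ge l+2$. By (9), $\alpha(l+1,m)\le8K\vartheta\le\Gamma^2\sqrt{\lambda/n}$. ∎

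**Theorem 1.** *Let $L\ge1$ be an integer and $\gamma=1/(3000L)$. There is an $n_0(L)$ with the following property. Let $n\ge n_0(L)$ be even, and suppose that $\rho\in(0,1)$ and the integer $k\ge0$ satisfy*

$$1-\rho\ge n^{-\gamma},\qquad \rho^{k+1}\ge n^{-\gamma}.$$

*Draw $(A,b)$ by Algorithm 2, so that $A$ is symmetric and $\|A^{-1}\|=\rho$. Then every randomized Newton-type method with $k$ solves satisfies*

$$\|\hat x-x^*\|\ge(1-n^{-\gamma})\,\rho^{\,k+\lfloor k/L\rfloor}\,\|x^*\|$$

*with probability at least $1-n^{-\gamma}$.*

**Proof.** The hypotheses give $k\le n^\gamma\log n$. Hence $l:=k+\lfloor k/L\rfloor\le K-2$.

*Step 1: the end of the chain stays hidden.* Put $\lambda_0=\Gamma^{3L+4}$ and start from $\alpha(0,0)=0$. After $L$ applications of Lemma 5, the parameter $\lambda$ has grown from $\lambda_0$ to $\Gamma^{6L+4}\le n^{1/10}$. One application of Lemma 6 returns it to $\Gamma^2\cdot\Gamma^{3L+2}=\lambda_0$. We repeat this cycle. On $\mathcal G$, outside an event of probability $CKe^{-\Gamma}$, we obtain $\alpha(l,k)\le\varepsilon$ with $\lambda=n^{1/10}$.

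The output $\hat x$ is determined by $\mathcal F_l$ and the record at level $l$. By (6), it is rare that $|\langle u_j,\hat x\rangle|>\Gamma\varepsilon\|\hat x\|$ for some $j>l$. Let $Q$ be the projector onto $\operatorname{span}\{o_j:j>l\}$. We may thus assume

$$\|Q\hat x\|\le\sqrt K(\Gamma\varepsilon+\eta)\|\hat x\|\le n^{-1/4}\|\hat x\|. \tag{12}$$

*Step 2: the solution follows the chain.* The solution $x^*$ is the fixed point of the $\rho$-contraction $\mathcal T(x)=\rho R(|x|+v_0)$. Put

$$\bar x=\sum_{j=1}^K\rho^ju_j,\qquad y=\sum_{j=1}^K\rho^jo_j=\rho R\sum_{j=0}^{K-1}\rho^js_{j+1}.$$

On $\mathcal G$, we have $\|\bar x-y\|\le K\eta$ and $\|\mathcal T(\bar x)-y\|\le Y+2\rho^K+K\eta$, where

$$Y=2\sum_{1\le i<j\le K}\big\|\min\{|u_i|,|u_j|\}\big\|+\sum_{j=1}^K\big\||u_j|-v_j\big\|.$$

Each of these norms has mean square at most $2/\Gamma$, so $\mathbb EY\le3K^{-4}$. Thus $Y\le K^{-3}$ with probability at least $1-3/K$. In that case $\|\mathcal T(\bar x)-\bar x\|\le2K^{-3}$. Since $1/(1-\rho)\le\sqrt K$, the contraction estimate gives

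$$\|x^*-y\|\le K^{-2}. \tag{13}$$

*Step 3: the error.* The vectors $o_j$ are orthonormal, so $\|Qy\|\ge(\rho^l-\rho^K)\|y\|$ and $\rho\le\|y\|\le\sqrt K$. By (13),

$$\|Qx^*\|\ge\rho^l\|x^*\|-3K^{-2}.$$

By (12),

$$(1+n^{-1/4})\|\hat x-x^*\|\ge\|Qx^*\|-n^{-1/4}\|x^*\|.$$

Therefore $\|\hat x-x^*\|\ge\rho^l\|x^*\|-4K^{-2}$. Finally,

$$\rho^l\|x^*\|\ge\tfrac12\rho^{2k+1}\ge\tfrac12n^{-2\gamma},\qquad 8K^{-2}\le n^{-3\gamma},$$

which gives the stated bound. The total failure probability is at most $5/K\le n^{-\gamma}$. ∎

**Corollary 1.** *Let $0<\epsilon<1/2$. Let $k^*$ be the least number of solves with which some randomized Newton-type method reaches relative error $\epsilon$, with probability at least $1/2$, on every symmetric equation (1). If $n\ge n_0(L)$ is even and $n^\gamma\ge\max\{1/(1-\rho),\,1/(\rho\epsilon)\}$, then*

$$\frac L{L+1}\cdot\frac{\log\big((1-n^{-\gamma})/\epsilon\big)}{\log(1/\rho)}\ \le\ k^*\ \le\ \Big\lceil\frac{\log(1/\epsilon)}{\log(1/\rho)}\Big\rceil .$$

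**Proof.** The Picard iteration gives the upper bound. If $k$ is smaller than the left side, then $\rho^{k+1}\ge\rho\epsilon\ge n^{-\gamma}$ and $(1-n^{-\gamma})\rho^{k+\lfloor k/L\rfloor}>\epsilon$. Theorem 1 then applies. ∎

## 4. Examples

**Example 1 (quadrature methods).** The Gauss quadrature method [5] makes one predictor solve and one corrector solve per iteration. When it starts at zero, the product $Ax^k$ is a known combination of earlier data. Theorem 1 therefore applies with $2k$ solves after $k$ iterations.

The same holds for Simpson's rule, the three-point Gauss rule, and any adaptive or random nodes with nonnegative weights of sum one. Line searches and the use of all earlier iterates are also allowed. Taking $L>k$ shows that, for fixed $k$ and $\rho$, the best worst-case error after $k$ solves tends to $\rho^k$ as $n\to\infty$ through even values.

**Example 2 (quadratic programming).** Put $H=(A+I)^{-1}(A-I)$ and $f=(A+I)^{-1}b$. The matrix $H$ is symmetric with eigenvalues $\kappa^{\pm1}$, so

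$$\rho=\frac{\sqrt{\operatorname{cond}H}-1}{\sqrt{\operatorname{cond}H}+1}.$$

The vector $z^*=(x^*+|x^*|)/2$ minimizes $\frac12z^THz-f^Tz$ over $z\ge0$.

Computing $f$ takes one solve, and so does a product with $H$. For a diagonal $\Omega\ge0$, put $D=(I-\Omega)(I+\Omega)^{-1}$. Then

$$(H+\Omega)^{-1}r=\tfrac12(I+D)\big(r+(A-D)^{-1}(I+D)r\big).$$

Setting $D_{ii}=-1$ outside an index set gives the solve with the corresponding principal submatrix. Interior-point steps and active-set steps therefore each cost one solve.

Since $2z^*=x^*+\rho^{-1}Rx^*-b$, estimate (13) gives

$$\|Qz^*\|\ge\tfrac12\rho^l\|x^*\|-3n^\gamma K^{-2}.$$

Also $\|z^*\|\le\|x^*\|$, and (12) holds for any output. Under the hypotheses of Theorem 1, every randomized method that receives $f$ and makes $k-1$ such exact queries thus satisfies

$$\|\hat z-z^*\|\ge\tfrac13\rho^{\,k+\lfloor k/L\rfloor}\|z^*\|$$

with probability at least $1-n^{-\gamma}$. For $\rho=1-n^{-\gamma}$, relative error $1/10$ requires at least $cn^\gamma$ queries. Without the constraint $z\ge0$, one solve would suffice.

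## 5. Conclusions

In high dimension, the Picard rate is worst-case optimal for the AVE among randomized methods that solve exactly with $A-D$, where $D$ is symmetric and $\|D\|\le1$. Better quadrature rules may help on structured or typical equations, but they cannot improve the dimension-independent guarantee per solve.

The result counts solves, not arithmetic operations. It does not cover methods that read the entries of $A$ or use shifts of norm greater than one. Some restriction on the dimension is necessary, because $n$ solves determine $A$. Our exponent $\gamma$ is very small and has not been optimized. The optimal dependence on $n$ for randomized methods is not determined here: it lies between this power and the $\sqrt n$ dependence of interior-point methods [18].
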